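# THE SHARP DISTRIBUTION-FREE LOWER BOUND FOR NONNEGATIVE KERNELS CHOSEN FROM THE DATA

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$, and let $f_n(x)=n^{-1}\sum_iK(x-X_i)$. The kernel $K$ may be any probability density, selected with full knowledge of both $f$ and the sample. For each fixed $d\ge1$ we prove that
$$\lim_{n\to\infty}n^{2/(d+4)}\,\inf_f\,E\Big(\inf_K\int|f_n-f|\Big)=\kappa_d>0,$$
where $f$ ranges over all densities and $\kappa_d$ is the value of a variational problem. Nonrandom Epanechnikov kernels give the same limit. We also show that $0.97<\kappa_1<1$, that $1.10<\kappa_2<1.21$, and that $\kappa_d\to2$ as $d\to\infty$.

*AMS subject classifications.* Primary 62G07; secondary 60E15.

*Key words and phrases.* Density estimation, lower bounds, $L_1$ error, data-dependent kernels, rearrangement.

## 1. Introduction.

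How small can the $L_1$ error of a kernel estimate be when every choice is made in its favor? Given independent observations $X_1,\dots,X_n$ with density $f$ on $R^d$, put
$$f_n(x)=n^{-1}\sum_{i=1}^nK(x-X_i),\qquad K\ge0,\quad\int K=1.\tag{1}$$
The smoothing factor is absorbed in $K$, and nothing else is assumed about $K$. We study
$$J_n(f,K)=E\int|f_n-f|\qquad\text{and}\qquad J_n^*(f)=\inf_K\int|f_n-f|.$$
The random variable $J_n^*(f)$ is a lower bound for the error of every rule that selects a bandwidth, a bandwidth matrix, or the whole kernel in (1) from the data.

Devroye and Penrod (1984) took $d=1$, a fixed density $f$, and the dilations $K_h$ of a fixed bounded even kernel with compact support. They proved that
$$\liminf_{n\to\infty}\ \inf_hn^{2/5}J_n(f,K_h)\ge CA(K)B^*(f)\ge0.6076\cdots.\tag{2}$$
Devroye and Györfi (1985) found that the isosceles triangular density minimizes $B^*(f)$. This raises the constant to $0.878\cdots$ (it is usually quoted as $0.86$). Hall and Wand (1988) and Wand and Devroye (1993) evaluated the exact asymptotic error for particular smooth densities. Devroye (1988) treated nonrandom kernels that vary with $n$, and Holmström and Klemelä (1992) gave multivariate asymptotic bounds. In these results $f$ is fixed while $n$ grows. The bound $(528n)^{-1/2}$ of Devroye (1989) is uniform in $f$ and $K$ and also covers signed kernels, but it is of smaller order.

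We obtain the best possible constant in every dimension, with the infimum over $f$ inside the limit and the infimum over $K$ inside the expectation.

Let $V_d$ be the volume of the unit ball, and let $N$ be a standard normal variable with distribution function $\Phi$. Set
$$p=\frac d{d+4},\qquad q=\frac4{d+4},\qquad c_d=(2d)^{-p}\Big(\frac{(d+2)(d+4)}{8V_d}\Big)^{q/2},$$
$$\Lambda(f)=\int E\big|\Delta f+N\sqrt f\,\big|,\qquad\Lambda_d=\inf\Lambda(f),\qquad\kappa_d=p^pq^qc_d\Lambda_d,$$
where the infimum is over $C^\infty$ densities with compact support.

We also need a functional defined for all densities. Let $\omega(t)=2\Phi'(\Phi^{-1}((1+t)/2))$, with $\omega(\pm1)=0$. Let $\mathscr S$ be the class of radial, radially nonincreasing $C^\infty$ functions that equal $1$ near the origin and $-1$ outside a compact set. Writing $f^*$ for the symmetric decreasing rearrangement of $f$, define
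$$I(f,s)=-\int f^*\Delta s,\qquad W(f,s)=\int\omega(s)\sqrt{f^*},\qquad\kappa(f)=c_d\sup_{s\in\mathscr S}I(f,s)^pW(f,s)^q.$$

**THEOREM 1.** *Fix $d\ge1$, and let $f$ and $K$ range over all densities on $R^d$. Then*
$$\lim_{n\to\infty}n^{2/(d+4)}\inf_fEJ_n^*(f)=\lim_{n\to\infty}n^{2/(d+4)}\inf_{f,K}J_n(f,K)=\kappa_d=\inf_f\kappa(f).\tag{3}$$
*For each $\delta>0$ and all $n\ge n_0(d,\delta)$,*
$$\sup_fP\big(J_n^*(f)\le(\kappa_d-\delta)n^{-2/(d+4)}\big)\le\exp\big(-\delta^2n^{d/(d+4)}/8\big).\tag{4}$$
*For each fixed $f$,*
$$\liminf_{n\to\infty}n^{2/(d+4)}J_n^*(f)\ge\kappa(f)\ge\kappa_d\quad\text{almost surely},\tag{5}$$
*and (5) also holds for $EJ_n^*(f)$.*

REMARK 1. (*Uniformity*). The sample size at which (2) takes effect may depend on $f$ and $K$. In (4) it depends only on $d$ and $\delta$, and for each $f$ one exceptional event serves all kernels. The proof uses compactness and gives no numerical value for $n_0$.

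REMARK 2. (*Choice of $K$*). The limit (3) is unchanged if $K$ is restricted to dilations of the Epanechnikov (1969) kernel. Thus asymmetry, long tails and dependence on the data do not lower the universal constant. Signed kernels, and kernels that vary from one observation to another, are not covered.

REMARK 3. (*Difficult densities*). We have $\kappa(f)=\infty$ if $\int\sqrt f=\infty$ or if $f^*$ has a jump. Since $\kappa(f)$ depends only on $f^*$, it does not detect multimodality. For a particular $f$ and $K$, the middle term of (2) can therefore be larger.

We have no closed form for $\kappa_d$, but it can be located fairly closely. Let
$$g_d(x)=\frac2{V_d}\int_{|x|}^1t^{1-d}\,dt,\quad|x|\le1,\qquad B_d=(4d)^p\Big(\int\sqrt{g_d}\Big)^q.$$
The density $g_d$ is the normalized Green function of the unit ball with pole at the center. For $d=1$ it is the triangle.

**THEOREM 2.** (Size of the constant). *For all $d\ge1$,*
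$$c_dB_d\max_{0\le t\le1}t^p\omega(t)^q\le\kappa_d\le c_dB_d(2/\pi)^{q/2},\tag{6}$$
*and $\kappa_d\to2$ as $d\to\infty$. Moreover, $0.97<\kappa_1<1$ and $1.10<\kappa_2<1.21$.*

REMARK 4. (*The real line*). For $d=1$ the left side of (6) is the constant $0.878\cdots$ mentioned above. That constant is therefore not sharp, and it cannot be replaced by $1$.

REMARK 5. (*Method*). When $K$ depends on the data, $f_n(x)$ is not a sum of independent terms. When $f$ depends on $n$, the bias has no Taylor expansion. We therefore integrate $f_n-f$ against a bounded random function, built so that almost all relevant translates of the sample give a large value. Rearrangement then reduces the problem to radial densities.

## 2. Proofs.

Put $\varepsilon=n^{-2/(d+4)}$ and $v=\varepsilon^{d/2}$, so that
$$n\varepsilon^2v=1,\qquad\varepsilon v\le n^{-1/2}\le\varepsilon^{5/4}.$$
We write $g_y=g(\cdot-y)$, $g(B)=\int_Bg$, $\langle g,h\rangle=\int gh$, and $|B|$ for Lebesgue measure. Since $L_1$ is separable, $J_n^*(f)$ is an infimum over a countable set of kernels, and nearly optimal kernels can be selected measurably.

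In Lemmas 1–7, $n$ tends to infinity along some sequence. The density $f$ and a data-dependent kernel $\hat K$ may both depend on $n$. We assume that the resulting estimate satisfies
$$J:=E\int|f_n-f|\le C_0\varepsilon\tag{7}$$
for a constant $C_0$. Dilating $f$ and $\hat K$ together does not affect (7). The *mean kernel* $\bar K=E\hat K$ is a nonrandom density.

The notation $a\lesssim b$ means $a\le C(\log n)^Cb$ for large $n$, with $C$ independent of $n$ and of spatial variables. To *freeze* an observation is to replace it by an arbitrary fixed point. We write $F=O_*(\alpha)$ if $E|F|^\ell\lesssim\alpha^\ell$ for each fixed $\ell$, and if this remains true, uniformly, when any fixed number of observations are frozen. By Minkowski's inequality, averaging preserves such bounds.

**LEMMA 1.** *Let $B$ be a data-dependent set such that $P(y\in B)\le n^{-3}$ for all $y$ whenever one observation is frozen. Let $g$ be a data-dependent function with $|g|\le G_0$, a constant, and put*
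$$T(y)=n^{-1}\sum_ig(X_i+y)-\langle g,f\rangle.$$
*Then $E\hat K(B)\le J+n^{-2}$, and*
$$G_0J\ge E\int_{B^c}\hat KT-2G_0n^{-2}.$$

PROOF. Let $\Omega=\bigcup_i(X_i+B)$. Conditioning on $X_i$ gives
$$Ef(\Omega)\le\sum_i\int f(x)P(x-X_i\in B)\,dx\le n^{-2}.$$
The first claim follows because $\hat K(B)\le f_n(\Omega)$.

Now change $g$ to $G_0$ on $\Omega$, and call the new functions $\tilde g$ and $\tilde T$. Then $\tilde T\ge0$ on $B$, and $\tilde T\ge T-2G_0f(\Omega)$ everywhere. Finally, $G_0\int|f_n-f|\ge\langle\tilde g,f_n-f\rangle=\int\hat K\tilde T$. □

**LEMMA 2.** *There is a constant $C_1$ such that $\|\bar K*f-f\|_1\le C_1\varepsilon$. Hence $\|\bar K^{*m}*f-f\|_1\le C_1m\varepsilon$ for every convolution power $\bar K^{*m}$.*

PROOF. Take $g=\operatorname{sign}(\bar K*f-f)$ and $t(y)=\langle g,f_y-f\rangle$. Let $B=\{y:|T(y)-t(y)|>4\sqrt{\log n/n}\}$. By Hoeffding's inequality, Lemma 1 applies for large $n$. Since $t\le2$ and $\int\bar Kt=\|\bar K*f-f\|_1$, it gives
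$$\|\bar K*f-f\|_1\le3J+4\sqrt{\log n/n}+4n^{-2}.$$
The second claim follows by telescoping. □

**LEMMA 3.** *For every density $K$ and $0<\theta<1$ there is a set $S$ with $|S|<\infty$ and $K(S)\ge1-\theta$ such that, for all $m\ge1$ and all Borel sets $B$,*
$$K^{*m}(B)\le\frac4{\theta m}+\Big(\frac{2e}{\theta m}\Big)^{d/2}\frac{|B|}{\theta|S|}.$$

PROOF. Choose $t>0$ with $K(\{K\ge t\})\ge1-\theta$ and $K(\{K\le t\})\ge\theta$. Let $S=\{K\ge t\}$, so that $t\le1/|S|$. We can write $K=\theta K_1+(1-\theta)K_2$ with densities $K_1,K_2$ and $K_1\le1/(\theta|S|)$.

In the binomial expansion of $K^{*m}$, the terms with fewer than $\theta m/2$ factors $K_1$ have total weight at most $4/(\theta m)$, by Chebyshev's inequality. To the other terms apply $\|K_1^{*j}\|_\infty\le(e/j)^{d/2}\|K_1\|_\infty$, which holds for every bounded density on $R^d$ (Bobkov and Chistyakov, 2014). □

**LEMMA 4.** *Fix $M>1$. Let $\bar f=\min(f,2M)$ and $Y_r=\{y:\|\bar f_y-\bar f\|_2<r\}$. These sets are open and symmetric, and $Y_r+Y_{r'}\subset Y_{r+r'}$. For $0<r\le\|\bar f\|_2$,*
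$$\bar K(Y_r^c)\le4MC_1\varepsilon/r^2,\qquad|Y_r|\le2(2r)^d/\|\bar f\|_2^{d+2}.$$

PROOF. Only the inequalities need proof. The convex function $\Psi(t)=\int_0^t\min(u,2M)\,du$ has a 1-Lipschitz derivative, so
$$\Psi(b)-\Psi(a)-\Psi'(a)(b-a)\ge\tfrac12(\Psi'(b)-\Psi'(a))^2.$$
Put $a=f(x)$ and $b=f_y(x)$, and integrate to get $\|\bar f_y-\bar f\|_2^2\le2\langle\bar f,f-f_y\rangle$. The first inequality follows from Lemma 2 and Markov's inequality.

Let $r_0=\|\bar f\|_2$. On $Y_{r_0}$ we have $\langle\bar f_y,\bar f\rangle>r_0^2/2$, while $\int\langle\bar f_y,\bar f\rangle\,dy\le1$. Hence $|Y_{r_0}|\le2/r_0^2$. The Brunn–Minkowski inequality gives $\lfloor r_0/r\rfloor^d|Y_r|\le|Y_{r_0}|$. □

The next lemma controls fluctuations. Part (i) is akin to the moment bounds for stable algorithms of Bousquet, Klochkov and Zhivotovskiy (2020), but it also exploits the small probability that two observations interact.

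**LEMMA 5.** *Let $k\ge0$ satisfy*
$$\sup k\lesssim\varepsilon,\qquad\|k\|_1\lesssim\varepsilon v.\tag{8}$$
*For fixed $M$, let $0\le a(x,z)\le\sqrt M\,k(x-z)1_{\{f(z)<2M\}}$, and put*
$$Z(x)=\sum_ja(x,X_j),\qquad Z_i(x)=Z(x)-a(x,X_i).$$
*Let $H(x,u)$ be measurable, and suppose that $H$ and each of its derivatives in $u$ are bounded uniformly in $x,u,n$. The functions $k,a,H$ are nonrandom.*

(i) *Uniformly in $y$,*
$$n^{-1}\sum_iH(X_i+y,Z_i(X_i+y))-\int H(x,Z(x))f_y(x)\,dx=O_*(n^{-1/2}).$$

(ii) *Let $w$ be nonrandom, with $\|w\|_1\lesssim\alpha$ and $\sup_z\int_{z+\{k>0\}}|w|\lesssim\eta\alpha$, where $\eta\le1$. Then $F=\int H(x,Z(x))w(x)\,dx$ satisfies $F-EF=O_*(\alpha\sqrt\eta)$.*

PROOF. Note that $a\lesssim\varepsilon$ and $\sup_xEa(x,X_1)\lesssim\varepsilon v$.

(i) Frozen observations contribute $O(1/n)$ through their own summands, and their contribution to $Z$ can be absorbed in $H$. So we may suppose that none is frozen.

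Replace the integral by the average over $i$ of $\int H(x,Z_i(x))f_y(x)\,dx$. The error is at most $Cn^{-1}\sum_i\int a(x,X_i)f_y(x)\,dx$. This is an average of bounded independent variables with mean $\lesssim\varepsilon v$, so it is $O_*(n^{-1/2})$. It remains to show that $E(\sum_i\chi_i)^\ell\lesssim n^{\ell/2}$ for even $\ell$, where
$$\chi_i=H(X_i+y,Z_i(X_i+y))-\int H(x,Z_i(x))f_y(x)\,dx.$$

Fix $i_1,\dots,i_\ell$. Let $\mathcal R$ be the set of indices that occur exactly once, and let $r$ be its size. For $t\in[0,1]^{\mathcal R}$, form $Z_i^t$ from $Z_i$ by multiplying $a(\cdot,X_j)$ by $t_j$ for each $j\in\mathcal R$. With new independent observations $X_1',\dots,X_\ell'$, put
$$\Pi(t)=E\prod_{l=1}^\ell\Big[H\big(X_{i_l}+y,Z^t_{i_l}(X_{i_l}+y)\big)-H\big(X'_l+y,Z^t_{i_l}(X'_l+y)\big)\Big].$$
Then $\Pi(1,\dots,1)=E\prod_l\chi_{i_l}$. If $j=i_l\in\mathcal R$ and $t_j=0$, exchanging $X_j$ and $X_l'$ changes the sign of the product, so $\Pi(t)=0$. Therefore $\Pi(1,\dots,1)$ is the integral over the cube of the mixed derivative of $\Pi$ in all $r$ variables.

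By Leibniz's rule, this derivative is bounded by a fixed number of terms of the form
$$C\,E\prod_{j\in\mathcal R}a(\tilde X_j+y,X_j),$$
where each $\tilde X_j$ is one of the variables $X_{i_l},X'_l$ and is not $X_j$ itself. Draw an arrow from $X_j$ to $\tilde X_j$. The cycles of this graph are disjoint and have length at least two. Delete one arrow from each cycle, bounding its factor by $\sup a\lesssim\varepsilon$. At least $r/2$ arrows remain. Integrate out their initial vertices one at a time, always choosing a vertex with no incoming arrow. Each integration gives a factor $\lesssim\varepsilon v$. Hence
$$\Big|E\prod_l\chi_{i_l}\Big|\lesssim\varepsilon^rv^{r/2}=n^{-r/2}.$$
There are $O(n^{r+(\ell-r)/2})$ tuples with a given $r$, and (i) follows.

(ii) Let $\beta(z)=\int a(x,z)|w(x)|\,dx$. Then $\sup\beta\lesssim\varepsilon\eta\alpha$ and $E\beta(X_1)\lesssim\varepsilon v\alpha$. Moving one observation from $z$ to $z'$ changes $F$ by at most $C(\beta(z)+\beta(z'))$. So the Doob martingale of $F$ has increments bounded by a number $b_0\lesssim\varepsilon\eta\alpha$. Its conditional variances sum to at most $\sigma_0^2=CnE\beta(X_1)^2\lesssim\eta\alpha^2$. Freedman's (1975) inequality,
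$$P(|F-EF|>t)\le2\exp\big(-t^2/(2\sigma_0^2+2b_0t)\big),$$
gives the moment bounds. Freezing a fixed number of observations changes $F$ by $\lesssim\varepsilon\eta\alpha$. □

**LEMMA 6.** *Fix $M>1$, $R>0$ and $0<\delta<1/2$. Suppose that $A=\{1/M\le f\le M\}$ satisfies $f(A)\gtrsim1$. Let $s:R^d\to[-1,1]$ and $k\ge0$ be nonrandom measurable functions, possibly depending on $n$. Assume (8), $n\|k\|_2^2\le1-2\delta$, and*
$$D(y):=\langle s,f-f_y\rangle\ge0\quad\text{for all }y.$$
*Then, with $W=\int_A\omega(s)\sqrt f$,*
$$J\ge\int\bar K\min(R\varepsilon,D+Wk)-o(\varepsilon).\tag{9}$$

PROOF. *Step 1: localization.* Note that $|A|\le M$, $W\le\sqrt M$ and $\|\bar f\|_2^2\ge f(A)/M\gtrsim1$. Let $r=\varepsilon^{1/4}$ and $Y=Y_r$. By Lemma 4,
$$\bar K(Y^c)\lesssim\varepsilon^{1/2},\qquad|Y_{3r}|\lesssim\varepsilon^{1/4}.\tag{10}$$
Take $S$ from Lemma 3, applied to $\bar K$ with $\theta=1/\log n$. Replacing $k$ by $k1_{S\cap Y}$ changes the integral in (9) by $o(\varepsilon)$. So we assume that $k=0$ outside $S\cap Y$.

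Put $m=\lceil\varepsilon^{-1/32}\rceil$, $L=\bar K^{*m}$ and $b=f-L*f$. Lemmas 2 and 3 give
$$\|b\|_1\le\alpha:=C_1m\varepsilon,\qquad\sup_xL(x+S)\lesssim\varepsilon^{1/64}.\tag{11}$$
Let $A'$ consist of the points $x\in A$ at which
$$\int_{x+Y_{3r}}|b|\le\varepsilon^{1/8}\alpha\qquad\text{and}\qquad n(k^2*\bar f)(x)\le(1-\delta)f(x).\tag{12}$$
By (10) and Markov's inequality, the first condition fails on a set of measure $\lesssim\varepsilon^{1/8}$. The function $nk^2*\bar f-n\|k\|_2^2\bar f$ has $L_2$ norm at most $r$, and it exceeds $\delta/M$ wherever the second condition fails in $A$. Thus $|A\setminus A'|\lesssim\varepsilon^{1/8}$.

*Step 2: the test function.* In Lemma 5 take
$$a(x,z)=1_{A'}(x)\,f(x)^{-1/2}\,k(x-z)\,1_{\{f(z)<2M\}}.$$
By (12), $\sigma^2(x):=\operatorname{Var}Z(x)\le1-\delta$. Define
$$G(x,u)=2\Phi\left(\frac{u-EZ(x)-\Phi^{-1}((1+s(x))/2)}{\sqrt{1-\sigma^2(x)}}\right)-1,$$
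with $G=-s(x)$ when $s(x)=\pm1$. Each derivative of $G$ in $u$ is uniformly bounded. Write $G'$ for the first.

If $Z(x)$ were normal, $G(x,Z(x))$ and $G'(x,Z(x))$ would have means exactly $-s(x)$ and $\omega(s(x))$. Replace the centered summands of $Z(x)$ one at a time by normal variables of the same variance, as in Lindeberg's method. The total error is at most a constant times the sum of their third absolute moments, which is $O(\sup k)$. Therefore
$$|EG(x,Z(x))+s(x)|\lesssim\varepsilon,\qquad|EG'(x,Z(x))-\omega(s(x))|\lesssim\varepsilon.\tag{13}$$

Let
$$\xi(x)=G(x,Z(x))-EG(x,Z(x)),\qquad\zeta(x)=\int\xi(x+y)L(y)\,dy.$$
The function $\xi$ vanishes outside $A'$. Lemma 5(ii) and (11) give $\zeta(x)=O_*(\varepsilon^{1/128})$. Let $\zeta^0=\zeta1_{\{|\zeta|\le\varepsilon^{1/200}\}}$. Since $|\zeta|\le2$, Markov's inequality with high moments gives $\zeta(x)-\zeta^0(x)=O_*(1/n)$. Freezing $X_i$ shows that the same holds at $x=X_i+y$.

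We shall use Lemma 1 with
$$g=-s+\xi-\zeta^0.$$
By (13), $|g|\le G_0$ for a nonrandom $G_0=1+o(1)$. Put $\Xi(y)=n^{-1}\sum_i\xi(X_i+y)-\langle\xi,f_y\rangle$. We have $\langle\xi-\zeta,f_y\rangle=\langle\xi,b_y\rangle$, and Hoeffding's inequality handles the term $-s$. Hence
$$T(y)=D(y)+\Xi(y)-\int\Xi(y+y')L(y')\,dy'+\langle\xi,b_y-b\rangle+O_*(n^{-1/2}).\tag{14}$$
The purpose of subtracting $\zeta^0$ is that the small function $b$ appears here in place of $f$.

*Step 3: the terms containing $\Xi$.* Write $a(x,x-y)=k(y)h^y(x)$, where
$$h^y(x)=1_{A'}(x)f(x)^{-1/2}1_{\{f_y(x)<2M\}}.$$
Expand each $\xi(X_i+y)$ to first order in the contribution of $X_i$ to $Z(X_i+y)$. The remainder is $\lesssim\varepsilon^2$. Apply Lemma 5(i) with $H(x,u)=G(x,u)-EG(x,Z(x))$, and again with $H=h^yG'$. This gives
$$\Xi(y)=k(y)\int G'(x,Z(x))h^y(x)f_y(x)\,dx+O_*(\varepsilon^{5/4}).$$
The function $h^yf_y$ is bounded by a constant and vanishes outside $A$. By Lemma 5(ii), (10) and (13), the integral equals $\int\omega(s)h^yf_y+O_*(\varepsilon^{1/8})$.

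If $k(y)>0$, then $y\in Y$, so $|\bar f_y-\bar f|\le\varepsilon^{1/8}$ outside a set of measure at most $\varepsilon^{1/4}$. At points of $A'$ outside that set we have $f_y<2M$ and $h^yf_y=\sqrt f+O(\varepsilon^{1/8})$. Consequently, for all $y$,
$$\Xi(y)=Wk(y)+O_*(\varepsilon^{9/8}).$$
Since $k=0$ outside $S$, (8) and (11) now show that the integral in (14) is $O_*(\varepsilon^{1+1/64})$.

*Step 4: the term containing $b$.* Let $y\in Y$. If $z+Y$ contains a point $x_0\in A'$, then $z+Y-y\subset x_0+Y_{3r}$. By (12), the function $w=1_{A'}b_y$ therefore satisfies the hypothesis of Lemma 5(ii) with $\eta=\varepsilon^{1/8}$. Since $0\in Y$ as well,
$$\langle\xi,b_y-b\rangle=O_*(\alpha\varepsilon^{1/16})=O_*(\varepsilon^{1+1/32}),\qquad y\in Y.$$
For $y\notin Y$ we use only $|\langle\xi,b_y-b\rangle|\le4\alpha$.

*Step 5: conclusion.* We have shown that
$$T(y)\ge D(y)+Wk(y)-4\alpha1_{Y^c}(y)-\mathcal E(y),\qquad\mathcal E(y)=O_*(\varepsilon^{1+1/64}).$$
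For large $n$, Lemma 1 applies to $B=\{y:|\mathcal E(y)|>\varepsilon^{1.01}\}$. It yields
$$G_0J\ge\int\bar K\min(R\varepsilon,D+Wk)-R\varepsilon E\hat K(B)-4\alpha\bar K(Y^c)-\varepsilon^{1.01}-2G_0n^{-2}.$$
Here $E\hat K(B)=O(\varepsilon)$, $\alpha\bar K(Y^c)=o(\varepsilon)$, and $G_0J=J+o(\varepsilon)$. □

We next show that a density satisfying (7) lives essentially on one scale.

**LEMMA 7.** *Dilate each $f$ so that $1$ is a median of $f(X_1)$. Then the laws of $\log f(X_1)$ are tight, and along a subsequence $f^*$ converges almost everywhere and in $L_1$ to a density.*

PROOF. Suppose that tightness fails. Along a subsequence there are then a fixed $\delta\in(0,1/2)$ and levels $t_1,t_2$ such that
$$t_1/t_2\to\infty,\qquad f(\{f\ge t_1\})\ge\delta,\qquad f(\{f\le t_2\})\ge\delta.$$
Apply Lemma 3 to $\bar K$, with $\theta=\delta/4$ and $m=\lfloor\delta/(4C_1\varepsilon)\rfloor$, and with $B$ running over the translates of $\{f\ge t_1\}$. Since $|B|\le1/t_1$, Lemma 2 gives
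$$\delta\le\delta/4+o(1)+Cv/(t_1|S|).$$
Thus $|S|=O(v/t_1)$.

Let $\Omega=\bigcup_i(X_i+S)$. Then $Ef(\Omega)\ge\bar K(S)-J\ge1-\theta-o(1)$, whereas $f(\Omega\cap\{f<t_1/n\})\le t_1|S|\to0$. It follows that $f(\{t_1/n\le f\le t_2\})\ge\delta/2$ for large $n$. Since $\sum j^{-2}<2$, there is an integer $j$ with
$$\log_2(t_1/t_2)\le j\le1+\log_2n,\qquad f(\{2^{-j}t_1\le f\le2^{1-j}t_1\})\ge\delta/(4j^2).$$

Dilate again so that $2^{-j}t_1=1$. Then $|S|=O(2^{-j}v)$. Use Lemma 6 with $M=2$, $s=0$, $R=2C_0$ and $k=R\varepsilon1_S/W$. Since $1/W=O(j^2)$, condition (8) holds and $n\|k\|_2^2=O(j^42^{-j})\to0$. We obtain $J\ge2(1-\theta)C_0\varepsilon-o(\varepsilon)$, which contradicts (7).

Finally, $f^*(x)\le1/(V_d|x|^d)$, so Helly's theorem gives a subsequence converging almost everywhere. By tightness, for large $M$ nearly all the mass of each $f^*$ lies in $\{1/M\le f^*\le M\}$. This set is contained in the centered ball of volume $M$. The limit therefore has mass one, and Scheffé's theorem applies. □

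The remaining two lemmas are deterministic. As in Devroye and Penrod (1984), let $\psi(u)=E|u+N|$. Direct calculation gives
$$\psi'(u)=2\Phi(u)-1,\qquad\psi(u)=u\psi'(u)+\omega(\psi'(u)).\tag{15}$$
The function $\omega$ is even, continuous and concave.

Let $f=f^*$, and regard radial functions as functions of $r=|x|$. Integration by parts gives
$$I(f,s)=\int_0^\infty|s'(r)|\,dV_dr^{d-1}\,(-df(r))\ge0.$$
Some $s_1\in\mathscr S$ has $I>0$ and $W>0$. Since $I$ is affine and $W$ is concave in $s$, averaging with $s_1$ shows that both are bounded on $\mathscr S$ when $\kappa(f)<\infty$.

Assume that $\kappa(f)<\infty$. Taking $s=0$ on large annuli shows that $U:=\int\sqrt f<\infty$. Also, $-s'$ can be any nonnegative function in $C_c^\infty(0,\infty)$ with integral $2$. Hence $f$ is locally Lipschitz on $(0,\infty)$, and its *flux* $F(r)=-dV_dr^{d-1}f'(r)$ is essentially bounded. This also justifies the first assertion of Remark 3.

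On $\{f>0\}$ use the variable $u=\int_{|x|<r}\sqrt f\in(0,U)$. Put
$$\rho(u)=\sqrt{f(r)},\qquad P(u)=F(r),\qquad V_\rho(u)=\int_0^u\frac1\rho=V_dr^d.$$
With $\gamma=2-2/d$ and $b_d=\frac23d^2V_d^{2/d}$, we have
$$\int_0^U\rho=1,\qquad\rho(U-)=0,\qquad P\,du=b_dV_\rho^\gamma\,(-d\rho^3).\tag{16}$$
If $s$ is also written as a function of $u$, then
$$I=\int_0^U\Big|\frac{ds}{du}\Big|P\,du,\qquad W=\int_0^U\omega(s)\,du.\tag{17}$$
The following comparison is in the spirit of Talenti (1976).

**LEMMA 8.** *Let $f=f^*$ and $\kappa(f)<\infty$. Let $Q$ be positive, continuous and piecewise linear on $[0,U]$, with $Q\ge P$ almost everywhere. There is a symmetric decreasing function $g$, supported on a ball, such that $1\le\int g<\infty$, $\int\sqrt g=U$, and the flux of $g$ at radius $r$ inside the ball is $Q(\int_{|x|<r}\sqrt g)$. Moreover,*
$$\Lambda_d\le Q(0)+Q(U)+\int_0^U\psi(Q').\tag{18}$$

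PROOF. The map
$$(\mathcal Th)(u)=\Big(\int_u^U\frac Q{b_dV_h^\gamma}\Big)^{1/3}$$
preserves order, and $\rho\le\mathcal T\rho$ by (16). Since $\rho$ is nonincreasing, $\rho(u)\le1/u\le U/u^2$. For $h=\lambda u^{-2}$ we have $V_h=u^3/(3\lambda)$, so $(\mathcal Th)^3\le C\lambda^\gamma u^{-6}$. Since $\gamma<2$, a large $\lambda$ gives $\rho\le h$ and $\mathcal Th\le h$. The iterates $\mathcal T^j\rho$ thus increase to a finite limit $\tilde\rho\ge\rho$. By dominated and monotone convergence, $\mathcal T\tilde\rho=\tilde\rho$.

Define $g(x)=\tilde\rho(u)^2$ when $V_d|x|^d=V_{\tilde\rho}(u)$, and $g=0$ elsewhere. Reversing the change of variables shows that $g$ has the stated flux, that $\int\sqrt g=U$, and that $\int g=\int\tilde\rho\ge1$. If the support were unbounded, then $g(r)\ge c\int_r^\infty t^{1-d}dt$ for some $c>0$, because $\min Q>0$. This is incompatible with $\int\sqrt g<\infty$. Bounded flux and bounded support imply $\int g<\infty$.

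In the sense of distributions,
$$-\Delta g=Q(0)\delta_0+Q'(u)\sqrt g-Q(U)\nu,$$
where $\nu$ is the uniform probability on the boundary sphere. Convolve $g$ with smooth densities whose supports shrink to the origin. The square roots converge to $\sqrt g$ in $L_1$, and the mollified middle term converges in $L_1$. Hence the upper limit of $\Lambda$ along these functions is at most the right side of (18). Dividing them by $\int g\ge1$ does not increase $\Lambda$, because $E|a+bN|$ is nondecreasing in $|a|$ and in $|b|$. □

**LEMMA 9.** *For every density $f$, $\kappa(f)\ge\kappa_d$.*

PROOF. We may assume that $f=f^*$ and $\kappa(f)<\infty$. We first prove that
$$\sup_{s\in\mathscr S}(I+W)\ge\Lambda_d.\tag{19}$$
Let $u_j=jU/m$. For $0\le j\le m$, let $P_j$ be the essential supremum of $P$ on $(u_{j-1},u_{j+1})\cap(0,U)$. Let $Q$ be the least concave majorant on $[0,U]$ of the points $(u_j,P_j+1/m)$. It satisfies the conditions of Lemma 8.

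The step function $s_0=\psi'(Q')$ is nonincreasing. Extend it by $1$ to the left of $0$ and by $-1$ to the right of $U$, and let $a_j$ be its drop at $u_j$. Then $\sum a_j=2$, and $Q(u_j)=P_j+1/m$ whenever $a_j>0$. Summation by parts, (15) and (18) give
$$\sum_ja_jQ(u_j)+\int_0^U\omega(s_0)=Q(0)+Q(U)+\int_0^U\psi(Q')\ge\Lambda_d.$$

Choose a Lebesgue point $r_j$ of $F$ with $F(r_j)>P_j-1/m$ and $u(r_j)\in(u_{j-1},u_{j+1})\cap(0,U)$. Form $s\in\mathscr S$ by placing a smooth drop of size $a_j$ in a sufficiently small neighborhood of each $r_j$. Then
$$I\ge\sum_ja_jQ(u_j)-4/m,\qquad\int_0^U|s-s_0|\,du\le2U/m.$$
Since $\omega$ is uniformly continuous, letting $m\to\infty$ proves (19).

Dilating $f$ and $s$ by $\lambda$ sends $(I,W)$ to $(\lambda^{-2}I,\lambda^{d/2}W)$ and leaves $I^pW^q$ unchanged. Applying (19) to all dilations of $f$ gives
$$\sup_s(aI+bW)\ge a^pb^q\Lambda_d,\qquad a,b>0.\tag{20}$$
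Let $\Gamma=\sup_sI^pW^q$. The set of points lying coordinatewise below some pair $(I,W)$ is convex. It does not meet the open convex set $\{x,y>0:x^py^q>\Gamma\}$. A separating line has nonnegative coefficients $a,b$, and both are positive because $s_1$ has $I,W>0$. Thus
$$\sup_s(aI+bW)\le\inf_{x^py^q>\Gamma}(ax+by)=\Gamma(a/p)^p(b/q)^q.$$
Together with (20), this gives $\Gamma\ge p^pq^q\Lambda_d$. □

PROOF OF THEOREM 1. *Lower bound.* Take any sequence of densities $f=f^{(n)}$, and any subsequence along which $EJ_n^*(f)/\varepsilon$ has a finite limit. Choose $\hat K$ with error at most $J_n^*(f)+1/n$, so that (7) holds. By Lemma 7, after dilation and passage to a further subsequence, $f^*$ converges to a density $f^\infty$ almost everywhere and in $L_1$. If $f$ does not depend on $n$, we simply take $f^\infty=f^*$. We claim that
$$\liminf J/\varepsilon\ge\kappa(f^\infty).\tag{21}$$

Fix $s^*\in\mathscr S$ for which $I_0=I(f^\infty,s^*)$ and $W_0=W(f^\infty,s^*)$ are positive. Fix $0<R<c_dI_0^pW_0^q$. Choose nested sets $E_a$, $a\ge0$, with $|E_a|=a$, that include every set $\{f>t\}$, $t>0$, up to null sets. (On flat pieces of $f$, break ties by $|x|$.) Define
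$$s=-1+\int_{-1}^11_{E_{a(t)}}\,dt,\qquad a(t)=|\{s^*>t\}|.$$
Then $(s+1)^*=s^*+1$, and the pair $(f,s)$ on $\{f>0\}$ is equimeasurable with $(f^*,s^*)$ on $\{f^*>0\}$. In particular $\langle s,f\rangle=\langle s^*,f^*\rangle$. The Hardy–Littlewood inequality gives $D(y)=\langle s,f-f_y\rangle\ge0$.

Put $D^*(y)=\langle s^*,f^*-(f^*)_y\rangle$. Riesz's rearrangement inequality states that $\langle g,f*h\rangle\le\langle g^*,f^**h^*\rangle$ for nonnegative functions vanishing at infinity (Lieb and Loss, 2001, Theorem 3.7). Take $g=s+1$ and $h=1_B$ with $|B|<\infty$. We obtain $\int_B(\tau-D)\le\int(\tau-D^*)_+$ for all $\tau>0$. Taking the supremum over $B$, and then integrating in $\tau$, gives
$$\int(\tau-D)_+^j\le\int(\tau-D^*)_+^j,\qquad j=1,2.\tag{22}$$

A convolution of symmetric decreasing functions is symmetric decreasing, so $D^*$ is radially nondecreasing. Taylor's formula applied to the fixed function $s^*$ gives, uniformly in $n$,
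$$D^*(y)=\frac{|y|^2}{2d}I(f,s^*)+O(|y|^3),\qquad I(f,s^*)\to I_0.$$
Let $\tau=R\varepsilon$. Since $\int(1-|y|^2)_+^2\,dy=8V_d/((d+2)(d+4))$, it follows that
$$\int(\tau-D^*)_+=O(\varepsilon v),\qquad n\int(\tau-D^*)_+^2\to\Big(\frac R{c_dI_0^p}\Big)^{(d+4)/2}<W_0^2.\tag{23}$$

By equimeasurability and Fatou's lemma, the number $W$ of Lemma 6 satisfies
$$\liminf W\ge\int_{\{1/M<f^\infty<M\}}\omega(s^*)\sqrt{f^\infty}.$$
The right side tends to $W_0$ as $M\to\infty$. Fix a large $M$ and put $k=(\tau-D)_+/W$. By (22) and (23), $k$ satisfies (8) and $\limsup n\|k\|_2^2<1$. Also $f(A)\ge W/\sqrt M$. Thus Lemma 6 applies. Since $D+Wk\ge\tau$ everywhere, it gives $J\ge R\varepsilon-o(\varepsilon)$. This proves (21).

With Lemma 9 we conclude that
$$\liminf_{n\to\infty}\ \inf_fEJ_n^*(f)/\varepsilon\ge\kappa_d,$$
and that $\liminf EJ_n^*(f)/\varepsilon\ge\kappa(f)\ge\kappa_d$ for each fixed $f$.

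*Upper bound.* This is the classical calculation. Let $f$ be a $C^\infty$ density with compact support. Let $K(x)=(d+2)(1-|x|^2)_+/(2V_d)$, and use its dilation $K_h$ with $h=\sqrt\varepsilon$. Put
$$a=\tfrac12\int x_1^2K=\frac1{2(d+4)},\qquad b^2=\int K^2=\frac{2(d+2)}{(d+4)V_d}.$$
By Taylor's formula and the central limit theorem, $(f_n(x)-f(x))/\varepsilon$ converges in law to $a\Delta f(x)+bN\sqrt{f(x)}$. These variables have uniformly bounded second moments and vanish outside a fixed ball. Hence
$$J_n(f,K_h)/\varepsilon\to\int E\big|a\Delta f+bN\sqrt f\,\big|=a^pb^q\Lambda(\tilde f),$$
where $\tilde f$ is the dilation of $f$ by a factor depending only on $d$. Now $a^pb^q=p^pq^qc_d$, so the infimum of this limit over $f$ is $\kappa_d$. Since $EJ_n^*(f)\le J_n(f,K_h)$, all the equalities in (3) follow.

*Concentration.* Changing one observation changes $J_n^*(f)$ by at most $2/n$. By McDiarmid's (1989) inequality, used for $L_1$ errors by Devroye (1991), each tail of $J_n^*(f)-EJ_n^*(f)$ beyond $t$ has probability at most $e^{-nt^2/2}$. Taking $t=\delta\varepsilon/2$ gives (4). The Borel–Cantelli lemma gives $(J_n^*(f)-EJ_n^*(f))/\varepsilon\to0$ almost surely, and hence (5). □

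PROOF OF THEOREM 2. *The bounds (6).* The density $g_d$ has constant flux $2d$ inside the unit ball. So $I\le4d$ and $W\le\sqrt{2/\pi}\int\sqrt{g_d}$, and the upper bound follows from $\kappa_d\le\kappa(g_d)$.

For lower bounds it suffices, by (3), to consider $f=f^*$ with $\kappa(f)<\infty$. Use Lemma 8 with the constant $Q=\operatorname{ess\,sup}P$. The function it produces is $\mu$ times a dilation of $g_d$, with $\mu\ge1$. Therefore
$$Q^dU^4=\mu^{d+2}(2d)^d\Big(\int\sqrt{g_d}\Big)^4,\qquad\text{so}\qquad(2Q)^pU^q\ge B_d.$$
Let $s$ drop from $1$ to $t$ near the origin, from $t$ to $-t$ near a Lebesgue point where the flux is almost $Q$, and from $-t$ to $-1$ far away. In the limit, $I\ge2tQ$ and $W=\omega(t)U$. This proves (6).

*Large $d$.* We have
$$c_dB_d=2^p\Big[\frac{(d+2)(d+4)}{8V_d}\Big(\int\sqrt{g_d}\Big)^2\Big]^{2/(d+4)}.$$
The bound $g_d(x)\ge(1-|x|)_+^2/V_d$ and the Cauchy–Schwarz inequality give $(d+1)^{-2}\le(\int\sqrt{g_d})^2/V_d\le1$. Thus $c_dB_d\to2$. The other factors in (6) tend to $1$.

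*Lower bounds for $d=1,2$.* We have $\omega'=-\sqrt2\operatorname{erf}^{-1}$, and the Maclaurin series of $\operatorname{erf}^{-1}$ on $(-1,1)$ has nonnegative coefficients. Since $\omega(1)=0$, it follows that
$$1-\frac\pi4t^2-\Big(1-\frac\pi4\Big)t^4\le\sqrt{\frac\pi2}\,\omega(t)\le1-\frac\pi4t^2.\tag{24}$$
To bound $\kappa(f)$ from below, we may use in (17) any absolutely continuous nonincreasing $s:[0,U]\to[-1,1]$. Indeed, the flux is bounded, so we can approximate $ds/dr$ in $L_1$ by smooth nonpositive functions. The missing drops can be added near the origin and far away.

Let $d=1$, so that $c_1^5=225/512$, $b_1=8/3$ and $\gamma=0$. With $x=1-u/U$, take
$$s=\tfrac12-\tfrac32(1-x+x\log x).$$
Then $|ds/du|=\frac3{2U}\log(1/x)$. By (16), Fubini's theorem and Hölder's inequality,
$$I=\frac4U\int_0^1\frac{\rho^3}x\,dx\ge\frac4U\Big(\int_0^1\rho\,dx\Big)^3\Big(\int_0^1\sqrt x\,dx\Big)^{-2}=\frac9{U^4}.$$
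The first four powers of $1-x+x\log x$ have integrals $1/4$, $7/54$, $97/1152$ and $0.0611077\cdots$ over $[0,1]$. Hence $\int_0^1s^2dx=1/6$ and $\int_0^1s^4dx<0.054$. By (24), $W>0.684\,U$. Therefore
$$\kappa_1^5\ge\tfrac{225}{512}\cdot9\cdot0.684^4>0.865>0.97^5.$$

Let $d=2$, so that $c_2^3=3/(4\pi)$, $b_2=8\pi/3$ and $\gamma=1$. Take $s=0.85(1-2u/U)$. By (16), Fubini's theorem and the Cauchy–Schwarz inequality,
$$I=\frac{1.7}U\cdot\frac{8\pi}3\int_0^U\rho^2\,du\ge\frac{1.7}{U^2}\cdot\frac{8\pi}3.$$
By (24), $W>0.629\,U$. Hence $\kappa_2^3\ge3.4\cdot0.629^2>1.10^3$.

*Upper bounds for $d=1,2$.* Let $f$ be the density proportional to $(1-|x|^2)_+^4$. This choice is suggested by the numerical study of beta densities in Wand and Devroye (1993). For $s\in\mathscr S$, put
$$t^2=\frac1U\int s^2\sqrt f,\qquad\Theta^2=U\int_{\{f>0\}}\frac{(\Delta f)^2}{\sqrt f}.$$
Then $I=-\int s\Delta f\le t\Theta$, and (24) gives $W\le\sqrt{2/\pi}\,U(1-\pi t^2/4)$.

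For $d=1$ we find $U^2=7/5$ and $\Theta^2=147$. The bound on $IW^4$ is largest when $\pi t^2/4=1/9$, so
$$\kappa_1^5\le\frac{225}{512}\cdot\sqrt{147}\cdot\frac{49}{25}\cdot\frac4{\pi^2}\cdot\frac2{3\sqrt\pi}\Big(\frac89\Big)^4<0.994.$$
For $d=2$ we find $U^2=5\pi/9$ and $\Theta^2=1280/3$. The bound on $IW^2$ is largest when $\pi t^2/4=1/5$, so
$$\kappa_2^3\le\frac5{12}\sqrt{\frac{1280}3}\cdot\frac2\pi\cdot\frac2{\sqrt{5\pi}}\Big(\frac45\Big)^2<1.77<1.21^3.\qquad\square$$
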